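# Asymptotic distribution of the largest entry of sample correlation matrices from weakly dependent normal populations with arbitrary sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L_n$ be the largest off-diagonal entry of the sample correlation matrix of $n\ge 3$ observations from a $p$-dimensional normal population with correlations $\rho_{ij}$. We let $p\to\infty$ and impose no relation between $n$ and $p$. We assume that $|\rho_{ij}|$, $i\ne j$, is bounded away from 1, that all but $p^{o(1)}$ correlations in each row are uniformly $o(\min\{n,\log p\}^{-1/2})$, and that at extreme levels the expected number of exceedances involving any one variable is polynomially small in $p$. We prove that the number of sample correlations above such a level is asymptotically Poisson, which determines the asymptotic distribution of $L_n$. The threshold $\min\{n,\log p\}^{-1/2}$ is sharp whenever $n\to\infty$. For the stationary 1-dependent population we obtain an explicit formula, valid whenever $n,p\to\infty$. It removes the condition $\log p=o(n^{1/3})$ of Zhang, Zhang and Ding, corrects their critical case, and extends their transition point to a critical curve.

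*2020 Mathematics Subject Classification.* Primary 62E20; Secondary 60F05, 60G70, 62H20.

*Keywords.* Sample correlation matrix; Poisson approximation; coupling; Fisher transformation; phase transition.

## 1. Introduction

The largest sample correlation is a standard statistic for examining a covariance structure when there are many more variables than observations. Its calibration should allow for dependence among the variables, and should not rest on a particular growth rate of the dimension.

Take $n\ge3$ independent observations from a $p$-dimensional normal population with arbitrary mean, positive variances and correlation matrix $R=(\rho_{ij})$. Let $\hat\rho_{ij}$ be the Pearson correlation coefficient of the $i$-th and $j$-th variables. For $t\in(-1,1)$, define

$$L_n=\max_{i<j}\hat\rho_{ij},\qquad W(t)=\sum_{i<j}\mathbf 1\{\hat\rho_{ij}>t\},\qquad \Lambda(t)=EW(t),\qquad \Lambda_i(t)=\sum_{j\ne i}P(\hat\rho_{ij}>t).$$

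Write $L_n^{(k)}$ for the $k$-th largest of the $\hat\rho_{ij}$, $i<j$.

For independent variables, Jiang [11] found a Gumbel limit for the largest absolute correlation when $p$ is proportional to $n$. Cai and Jiang [5] treated independent normal variables in all three regimes $(\log p)/n\to0$, $(\log p)/n\to\theta\in(0,\infty)$ and $(\log p)/n\to\infty$. Banded populations were studied in [3, 4, 13], with the maximum restricted to entries outside a band. For fixed $n$, Hero and Rajaratnam [8] obtained Poisson limits under sparse covariance matrices.

Less is known when $n\to\infty$ and the correlated pairs take part in the maximum. Fan and Jiang [6] treated a common correlation $\rho$ under $\log p=o(n^{1/3})$, and found a transition when $\rho\sqrt{\log p}$ is of order one. Heiny, Jiang, Pham and Qi [7] gave non-normal versions under $\log p=o(n^{1/5})$. Jiang and Pham [12] treated AR(1) matrices and fixed monotone Toeplitz matrices under $\log p=o(n^{1/5})$ or stronger conditions. For AR(1) they discovered the competition between the first off-diagonal and the remaining entries, the transition constant $2-\sqrt2$, and a critical window in which the limit is the maximum of two Gumbel variables. Zhang, Zhang and Ding [14] obtained the following result for 1-dependent populations.

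**Lemma 1.1.** ([14], Theorem 1.7) *Let $R$ be tridiagonal with $\rho_{i,i+1}=\rho=\rho_n$ and $\sup_n|\rho_n|<1/2$. Suppose $p\to\infty$, $\log p=o(n^{1/3})$ and $\rho\sqrt{n/\log p}\to\lambda_0$. Then*

$$\begin{cases}4\sqrt{\log p}\,\big(\sqrt{n-1}\,L_n-\mu_1\big)\xrightarrow{d}\xi,&\lambda_0<2-\sqrt2,\\[2pt] 2\sqrt{2\log p}\,\Big(\frac{\sqrt{n-1}}{1-\rho^2}(L_n-\rho)-\mu_2\Big)\xrightarrow{d}\xi,&\lambda_0>2-\sqrt2,\end{cases}$$

*where $\mu_1=2\sqrt{\log p}-\frac{\log\log p}{4\sqrt{\log p}}$, $\mu_2=\sqrt{2\log p}-\frac{\log\log p-\log 8}{2\sqrt{2\log p}}$ and $P(\xi\le x)=\exp(-e^{-x/2}/(4\sqrt{2\pi}))$.*

In [14] the first case also includes $\lambda_0=2-\sqrt2$. Remark 1.9 shows that this endpoint has to be excluded.

Each of [6, 7, 12, 14] concerns special families of matrices and requires $\log p$ to be below a small power of $n$. We prove one theorem for a general class of matrices and every sample size. The class contains the 1-dependent model, the subcritical equicorrelated model of [6], and the Toeplitz models of [12] whose correlation at lag $k$ is $o(1/\sqrt{\log k})$. It also contains nonstationary and singular matrices. We do not treat non-normal data, correlations tending to $\pm1$, or the limits with a normal component found in [6, 7, 12].

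We use Hotelling's density [10] and the coupling form of the Chen–Stein method [1], which Holst and Janson [9] applied to Gaussian exceedances. When $\log p=O(n)$, we force one sample correlation to be large while keeping the orientation of its two data columns fixed. The effect on a weakly correlated pair turns out to be essentially quadratic in the cross-correlations. When $\log p\gg n$, we use factorial moments of isolated exceedances instead.

All limits are taken as $p\to\infty$. The sample size $n=n(p)\ge3$ and the matrix $R$ may depend on $p$. We put

$$m=n-1,\qquad \nu=n-2,\qquad \ell=\min\{n,\log p\}.$$

The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Positive constants $c,C$ may change from line to line. They never depend on $n$, $p$ or the indices of the variables.

Section 2 contains the tools and three propositions, and Section 3 deduces the main results. Section 4 gives a test. Four lemmas on joint exceedances are proved in Section 5.

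**Assumption 1.2.** *There is a constant $r\in(0,1)$ such that $|\rho_{ij}|\le r$ for all $i\ne j$.*

**Assumption 1.3.** *There is $\varepsilon=\varepsilon_p>0$ such that*

$$\varepsilon^2\ell\to0\qquad\text{and}\qquad D:=\max_i\#\{j:|\rho_{ij}|>\varepsilon\}=p^{o(1)}.$$

**Assumption 1.4.** *There is $\gamma>0$ such that $\max_i\Lambda_i(t_p)=O(p^{-\gamma})$ for every sequence $t_p$ with $\Lambda(t_p)=O(1)$.*

Assumption 1.4 involves only the marginal laws of the $\hat\rho_{ij}$. Corollary 1.10 gives conditions on $R$ that imply it. Our main results are the next three theorems.

**Theorem 1.5.** *Under Assumptions 1.2–1.4, let $n=n(p)\ge3$ be arbitrary. If $\Lambda(t_p)\to\lambda\in(0,\infty)$, then $W(t_p)\xrightarrow{d}\mathrm{Poisson}(\lambda)$. For every fixed $k\ge1$,*

$$\sup_{t}\Big|P(L_n^{(k)}\le t)-e^{-\Lambda(t)}\sum_{j=0}^{k-1}\frac{\Lambda(t)^j}{j!}\Big|\to0 .$$

*In particular,*

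$$\sup_t\big|P(L_n\le t)-e^{-\Lambda(t)}\big|\to0. \tag{1}$$

The order of $\varepsilon$ in Assumption 1.3 cannot be improved at any growth rate with $n\to\infty$.

**Theorem 1.6.** *Suppose $n\to\infty$ and $\rho_{ij}=\rho=\rho_p\in[0,r]$ for all $i\neq j$, where $r<1$ is fixed. Then (1) holds if and only if $\rho^2\min\{n,\log p\}\to0$.*

For the explicit formula, set $\sigma_1=(1-p^{-4/\nu})^{1/2}$ and $\sigma_2=(1-p^{-2/\nu})^{1/2}$. Given $\rho\in(-1,1)$ and an integer $d\ge1$, set

$$b_1=\operatorname{artanh}\sigma_1-\frac{\log(8\pi\nu\sigma_1^2)}{2\nu\sigma_1},\qquad b_2=\operatorname{artanh}\rho+\operatorname{artanh}\sigma_2-\frac1{2\nu\sigma_2}\log\frac{2\pi\nu\sigma_2^2}{d^2(1+\rho\sigma_2)},$$

$$\Psi_p(z)=\exp\big(-e^{-\nu\sigma_1(z-b_1)}-e^{-\nu\sigma_2(z-b_2)}\big).$$

**Theorem 1.7.** *Suppose $n\to\infty$, at any rate, and assume one of the following.*

*(i) $R$ is tridiagonal with $\rho_{i,i+1}=\rho=\rho_p\in[-1/2,1/2]$, and $d=1$.*

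*(ii) $\rho_{ij}=\rho(|i-j|)$ for a fixed autocorrelation sequence satisfying Berman's condition [2], $\rho(k)\log k\to0$. Moreover $\rho:=\max_{k\ge1}\rho(k)>0$, and this maximum is attained at exactly $d$ lags.*

*Then*

$$\sup_{z\in\mathbb R}\big|P(\operatorname{artanh}L_n\le z)-\Psi_p(z)\big|\to0 .$$

**Remark 1.8.** Neither Assumption 1.2 nor Assumption 1.4 can simply be deleted. If the population consists of independent variables and their negatives, then $W(t)$ is always even. Next, let $\rho_{12}=1/2$ be the only nonzero correlation and let $\log p=o(n)$. At the median $t$ of $\hat\rho_{12}$, Lemma 2.2(a) shows that the other pairs contribute $o(1)$ to $\Lambda(t)$. Thus $\Lambda(t)\to1/2$ and $P(L_n\le t)\to1/2\ne e^{-1/2}$.

**Remark 1.9.** In Theorem 1.7(i), take $\log p=o(n^{1/3})$ and $\rho=\big((2-\sqrt2)\sqrt{\log p}+1\big)/\sqrt n$, so that $\lambda_0=2-\sqrt2$. Then $\sqrt n\,b_1=2\sqrt{\log p}+o(1)$ and $\sqrt n\,b_2=2\sqrt{\log p}+1+o(1)$. Hence $\sqrt n\,L_n-2\sqrt{\log p}\to1$ in probability, and the first statistic of Lemma 1.1 tends to $+\infty$. The correct critical behaviour is given in Corollary 1.11. It has the form found for AR(1) in [12].

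**Corollary 1.10.** *Under Assumption 1.2, the conclusions of Theorem 1.5 hold for arbitrary $n\ge3$ in each of the following cases.*

*(i) $R$ is Toeplitz, $\|R\|=p^{o(1)}$, and the largest off-diagonal value occurs at some lag at most $p/2$. This includes all Toeplitz correlation matrices of bandwidth $p^{o(1)}$.*

*(ii) $\rho_{ij}=\rho(|i-j|)$ for a fixed autocorrelation sequence with $\rho(k)\sqrt{\log k}\to0$ and $\rho(k)\ge0$ for some $k\ge1$. Here Assumption 1.2 is automatic.*

*(iii) Every row of $R$ has at most $p^{o(1)}$ nonzero entries, and the largest off-diagonal value is taken by at least $p^{\delta}$ pairs, for a fixed $\delta>0$.*

**Corollary 1.11.** *In the setting of Theorem 1.7, put $\kappa_p=\nu\sigma_2(b_2-b_1)$ and $M_j=\nu\sigma_j(\operatorname{artanh}L_n-b_j)$.*

*(i) If $\kappa_p\to-\infty$, then $P(M_1\le x)\to\exp(-e^{-x})$.*

*(ii) If $\kappa_p\to+\infty$, then $P(M_2\le x)\to\exp(-e^{-x})$.*

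*(iii) If $\kappa_p\to\kappa\in\mathbb R$ and $(\log p)/n\to\theta\in[0,\infty)$, then*

$$P(M_1\le x)\to\exp\Big(-e^{-x}-e^{\kappa-x/\sqrt{1+e^{-2\theta}}}\Big).$$

*If $\rho$ is fixed and $(\log p)/n\to\theta\in(0,\infty)$, then (i) applies for $\rho<\rho_c(\theta)$ and (ii) applies for $\rho>\rho_c(\theta)$, where*

$$\rho_c(\theta)=\tanh\big(\operatorname{arcosh}e^{2\theta}-\operatorname{arcosh}e^{\theta}\big).$$

As $\theta\to0$ we have $\rho_c(\theta)\sim(2-\sqrt2)\sqrt\theta$, which recovers the constant of [12, 14].

## 2. Auxiliary Results

Choose unit vectors $a_1,\dots,a_p\in\mathbb R^p$ with $\langle a_i,a_j\rangle=\rho_{ij}$. Let $G$ be an $m\times p$ matrix of independent $N(0,1)$ variables, and put $x_i=Ga_i$. After an orthogonal transformation of the observations that removes the sample mean, we may take

$$\hat\rho_{ij}=\cos(x_i,x_j):=\frac{\langle x_i,x_j\rangle}{|x_i|\,|x_j|}.$$

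Assumption 1.2 is in force from now on. For a pair $\alpha=\{i,j\}$ with $i<j$, write $\rho_\alpha=\rho_{ij}$ and

$$e_\alpha^\pm=\frac{a_i\pm a_j}{\sqrt{2(1\pm\rho_\alpha)}},\qquad F_\alpha=(e_\alpha^+,e_\alpha^-),\qquad Y_\alpha=GF_\alpha,\qquad H_\alpha=e_\alpha^+(e_\alpha^{+})^\top-e_\alpha^-(e_\alpha^{-})^\top.$$

The vectors $e_\alpha^\pm$ are orthonormal, so $Y_\alpha$ is an $m\times2$ standard normal matrix. For a level $t$, put

$$A_\alpha=\{\hat\rho_\alpha>t\},\qquad q_\alpha=q_\alpha(t)=P(A_\alpha),\qquad \tau_\alpha=\tanh(\operatorname{artanh}t-\operatorname{artanh}\rho_\alpha)=\frac{t-\rho_\alpha}{1-t\rho_\alpha}.$$

Under Assumption 1.3, call $i\neq j$ *neighbours* if $|\rho_{ij}|>\varepsilon$. Distances between indices refer to this graph. Since $\varepsilon\to0$, for large $p$ at most $D^k$ indices lie within distance $k$ of a given index. If $\alpha$ and $\beta$ are disjoint and no index of $\alpha$ is a neighbour of an index of $\beta$, then

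$$\|F_\alpha^\top F_\beta\|\le C\varepsilon. \tag{2}$$

### 2.1. Some Technical Tools

**Lemma 2.1.** ([1], Theorem 1.B and Section 2.1) *Let $W=\sum_\alpha \mathbf 1_{A_\alpha}$ be a finite sum with $q_\alpha=P(A_\alpha)>0$. For each $\alpha$, let $(A_\beta^\alpha)_\beta$ be events on the same probability space whose indicators have the joint law of $(\mathbf 1_{A_\beta})_\beta$ given $A_\alpha$. Then*

$$d_{TV}\big(W,\mathrm{Poisson}(EW)\big)\le\sum_\alpha q_\alpha^2+\sum_\alpha\sum_{\beta\ne\alpha}q_\alpha P(A_\beta\triangle A_\beta^\alpha).$$

For a pair with population correlation $\rho$, let $g_\rho$ be the density of $\operatorname{artanh}\hat\rho-\operatorname{artanh}\rho$, and let $Q_\rho(u)=\int_u^\infty g_\rho$.

**Lemma 2.2.** *For $|\rho|\le r$ and $\nu\ge1$,*

$$g_\rho(u)=\omega\sqrt{\frac{\nu}{2\pi}}\,(1+\rho\tanh u)^{1/2}(\cosh u)^{-\nu}, \tag{3}$$

*where $\omega=\omega(\nu,\rho,u)\in[c,C]$, and $\omega\to1$ uniformly as $\nu\to\infty$. With $\tau=\tanh u$, the following hold uniformly in $|\rho|\le r$.*

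*(a) For $u\ge0$, the ratio of $Q_\rho(u)$ to $(\cosh u)^{-\nu}/(1+\sqrt\nu\,\tau)$ lies in $[c,C]$.*

*(b) If $u>0$ and $\nu\tau^2\to\infty$, then $Q_\rho(u)\sim(1+\rho\tau)^{1/2}(\cosh u)^{-\nu}/(\sqrt{2\pi\nu}\,\tau)$.*

*(c) The function $u\mapsto\log(Q_\rho(u)+p^{-10})$ is Lipschitz on $\mathbb R$ with constant $C\sqrt{\nu\log p}$.*

*(d) If $Q_\rho(u)\le p^{-\delta}$ for a fixed $\delta>0$ and $p$ is large, then $u>0$ and $\nu\tau^2\ge c_\delta\ell$.*

*(e) For each $t$, the probability $P(\hat\rho>t)$ is nondecreasing in $\rho$.*

*Proof.* By Hotelling [10], the density of $\hat\rho$ at $x$ is

$$\frac{\nu\,\Gamma(\nu+1)}{\sqrt{2\pi}\,\Gamma(\nu+\frac32)}\,\frac{(1-\rho^2)^{(\nu+1)/2}(1-x^2)^{(\nu-2)/2}}{(1-\rho x)^{\nu+1/2}}\;{}_2F_1\Big(\tfrac12,\tfrac12;\nu+\tfrac32;\tfrac{1+\rho x}2\Big).$$

The last factor lies between 1 and its value at argument 1. That value is $\Gamma(\nu+\frac32)\Gamma(\nu+\frac12)/\Gamma(\nu+1)^2$, which tends to 1. Substituting $x=\tanh(u+\operatorname{artanh}\rho)$ gives (3).

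Since $0\le(\log\cosh)''\le1$, for $u,v\ge0$ we have

$$\max\{e^{\tau v},\cosh v\}\le\frac{\cosh(u+v)}{\cosh u}\le e^{\tau v+v^2/2}. \tag{4}$$

Also $\int_0^\infty(\cosh v)^{-\nu}dv\le C/\sqrt\nu$, because $g_0$ is a density. This gives the upper bound in (a). For the lower bound, integrate $g_\rho(u+v)$ over $0\le v\le(\sqrt\nu+\nu\tau)^{-1}$. For (b), substitute $v=y/(\nu\tau)$ and use (4) with dominated convergence.

For (c) we bound $g_\rho/(Q_\rho+p^{-10})$. If $u\le0$, then $g_\rho\le C\sqrt\nu$ and $Q_\rho\ge c$. If $u>0$ and $\nu\tau^2\le20\log p$, use (a). In the remaining case $(\cosh u)^{-\nu}=(1-\tau^2)^{\nu/2}\le p^{-10}$, so $g_\rho\le C\sqrt\nu\,p^{-10}$.

In (d), $u>0$ because $Q_\rho(0)\ge c$. From (a) and $1+\sqrt\nu\tau\le2e^{\nu\tau^2/2}$ we get $Q_\rho(u)\ge c(1-\tau^2)^\nu$. Hence $\nu\tau^2\ge\nu(1-p^{-\delta/(2\nu)})\ge c_\delta\ell$.

For (e), write the two columns as $x$ and $\rho x+\sqrt{1-\rho^2}\,y$, with $x,y$ independent. Their cosine equals $\cos\big(x,\,y+\rho(1-\rho^2)^{-1/2}x\big)$, which is nondecreasing in $\rho$. □

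The next lemma is the classical polar form of the bivariate Wishart law.

**Lemma 2.3.** *Write*

$$Y_\alpha^\top Y_\alpha=ms\begin{pmatrix}1+x&y\\y&1-x\end{pmatrix},\qquad (x,y)=(\tanh w)(\cos\phi,\sin\phi),\quad w\ge0.$$

*Then $2ms\sim\chi^2_{2m}$ is independent of $(w,\phi)$, and $P(w>u)=(\cosh u)^{-\nu}$ for $u\ge0$. With $\zeta=\operatorname{artanh}\rho_\alpha$ and $z=\operatorname{artanh}\hat\rho_\alpha$,*

$$\sinh z=\sinh(\zeta+w)-\cosh\zeta\,\sinh w\,(1-\cos\phi). \tag{5}$$

*In particular, $|z-\zeta|\le w$, and $\|Y_\alpha\|_F^2=2ms$ is independent of $\hat\rho_\alpha$.*

*Proof.* In the coordinates $(s,x,y)$ the Wishart density is proportional to $s^{m-1}e^{-ms}(1-x^2-y^2)^{(m-3)/2}$. This gives the distributional claims. The Gram matrix of $x_i,x_j$ has off-diagonal entry $ms(\rho_\alpha+x)$ and determinant $(ms)^2(1-\rho_\alpha^2)(1-x^2-y^2)$. The first divided by the square root of the second equals $\sinh z$, which gives (5). □

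Conditionally on an exceedance, the sample covariance concentrates at an explicit matrix.

**Lemma 2.4.** *Let $\alpha=\{i,j\}$ satisfy $\tau_\alpha>0$. Let $V$ be a subspace of dimension at most 4 containing $a_i,a_j$, and let $S$ be the compression of $m^{-1}G^\top G$ to $V$. For each $\eta>0$ there are $c,C$, depending only on $\eta$ and $r$, such that*

$$P\big(\|S-I-\tau_\alpha H_\alpha\|>\eta\tau_\alpha\,\big|\,A_\alpha\big)\le Ce^{-cm\tau_\alpha^2}.$$

*Proof.* Write $\tau=\tau_\alpha=\tanh u$ and fix $\delta\in(0,1)$. On $A_\alpha$ we have $z>\zeta+u$, and hence $w>u$. By Lemma 2.3, (4) and Lemma 2.2(a),

$$P(w>u+\delta\tau\mid A_\alpha)\le C(1+\sqrt\nu\,\tau)e^{-\delta\nu\tau^2}.$$

On $A_\alpha\cap\{w\le u+\delta\tau\}$, identity (5) yields

$$\cosh\zeta\,\sinh w\,(1-\cos\phi)\le\sinh(\zeta+w)-\sinh(\zeta+u)\le2\delta\tau\cosh\zeta\cosh w.$$

Since $\tanh w\ge\tau$, we get $1-\cos\phi\le2\delta$. Therefore $|(x,y)-(\tau,0)|\le3\sqrt\delta\,\tau$. Moreover, $s$ is independent of $A_\alpha$, and $P(|s-1|>\delta\tau)\le2e^{-c\delta^2m\tau^2}$. This controls the block of $S$ on the span of $e_\alpha^\pm$.

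Complete $e_\alpha^\pm$ to an orthonormal basis of $V$, and let $Y_\perp$ be the image under $G$ of the added vectors. It is a standard normal matrix independent of $Y_\alpha$. Given $Y_\alpha$ with $s\le2$, the entries of $m^{-1}Y_\alpha^\top Y_\perp$ are centred normal with variance at most $4/m$. These entries, and those of $m^{-1}Y_\perp^\top Y_\perp-I$, are therefore at most $\delta\tau$ in absolute value, except with conditional probability $Ce^{-c\delta^2m\tau^2}$.

Outside the exceptional events, $\|S-I-\tau H_\alpha\|\le C\sqrt\delta\,\tau$ with an absolute constant $C$. Choose $\delta$ small. □

**Lemma 2.5.** *Suppose $\log p\le Km$ for a constant $K$, and put $h=\sqrt{(\log p)/m}$.*

*(a) Let the $m$ rows of $(x,y)$ be i.i.d. centred bivariate normal with variances at most 1. Then $|\langle x,y\rangle-E\langle x,y\rangle|\le Cmh$ with probability at least $1-2p^{-10}$. Also $P(\chi_m^2\le cm)\le p^{-10}$.*

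*(b) Suppose two vectors have squared norms at least $cm$, and the entries of their Gram matrix are changed by at most $\delta m$, where $\delta\le c/2$. Then their cosine changes by at most $C\delta$.*

*Proof.* Part (a) follows from Bernstein's inequality and the bound $P(\chi^2_m\le cm)\le(ec)^{m/2}$. Part (b) follows from the definition of the cosine. □

### 2.2. Three Propositions

**Proposition 2.6.** *Under Assumptions 1.2–1.4, suppose that $\log p\le Km$ for a constant $K$, and that $t=t_p$ satisfies $\Lambda(t)\to\lambda\in(0,\infty)$. Then $W(t)\xrightarrow{d}\mathrm{Poisson}(\lambda)$.*

*Proof.* In this regime $\ell\ge c\log p$, so $\varepsilon^2\log p\to0$. Assumption 1.4 and Lemma 2.2(d) give

$$\tau_\alpha>0\quad\text{and}\quad m\tau_\alpha^2\ge c\log p\qquad\text{for all }\alpha. \tag{6}$$

In particular $t>-r$. Some pair has $q_\alpha\ge cp^{-2}$. For this pair, Lemma 2.2(a) gives $\cosh(\operatorname{artanh}t-\operatorname{artanh}\rho_\alpha)\le(Cp^2)^{1/\nu}\le C$. Consequently

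$$|t|\le1-c. \tag{7}$$

By Lemma 2.2(c), for all $\alpha$ and all $|v|$ below a fixed positive constant,

$$\Big|\log\frac{q_\alpha(t+v)+p^{-10}}{q_\alpha(t)+p^{-10}}\Big|\le C|v|\sqrt{m\log p}. \tag{8}$$

Call $\beta$ *near* $\alpha$ if some index of $\beta$ is within distance 1 of an index of $\alpha$, and *far* from $\alpha$ otherwise. The following three lemmas hold for large $p$ under the conditions of the proposition.

**Lemma 2.7.** *For all $\alpha\ne\beta$, we have $P(A_\alpha\cap A_\beta)\le Cp^{-c}(q_\alpha+q_\beta)$.*

**Lemma 2.8.** *Suppose some index belongs to exactly one of $\alpha,\beta$ and has no neighbour in $\alpha\cup\beta$. Then $P(A_\alpha\cap A_\beta)\le p^{C\varepsilon}q_\alpha q_\beta+Cp^{-9}$.*

**Lemma 2.9.** *There is a sequence $\delta_p\to0$ with the following property. For every $\alpha$ with $q_\alpha\ge p^{-3}$, there are events $(A_\beta^\alpha)_\beta$ as in Lemma 2.1 such that*

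$$P(A_\beta\triangle A_\beta^\alpha)\le\delta_pq_\beta+Cp^{-7}\qquad\text{for all }\beta\text{ far from }\alpha.$$

The pairs with $q_\alpha<p^{-3}$ contribute at most $1/p$ to $\Lambda(t)$. We discard them and apply Lemma 2.1 to the rest. By Lemma 2.9, far pairs contribute at most $\delta_p\Lambda(t)^2+C\Lambda(t)p^{-5}=o(1)$ to the bound.

For near pairs we use $q_\alpha P(A_\beta\triangle A_\beta^\alpha)\le q_\alpha q_\beta+P(A_\alpha\cap A_\beta)$. Including the terms $\beta=\alpha$,

$$\sum_\alpha\sum_{\beta\text{ near }\alpha}q_\alpha q_\beta\le2D\,\Lambda(t)\max_i\Lambda_i(t)\le p^{-\gamma+o(1)}. \tag{9}$$

By (9), the sum of $P(A_\alpha\cap A_\beta)$ over the near pairs covered by Lemma 2.8 is at most $p^{-\gamma+o(1)}+Cp^{-5}$.

Consider finally near pairs $\alpha\ne\beta$ not covered by Lemma 2.8. One index of $\beta$ is within distance 1 of $\alpha$. The other either belongs to $\alpha$ or has a neighbour in $\alpha\cup\beta$. Both are thus within distance 2 of $\alpha$, so each $\alpha$ has at most $4D^4$ such partners. The relation is symmetric in $\alpha$ and $\beta$. Lemma 2.7 therefore bounds the remaining sum by $CD^4p^{-c}\Lambda(t)=o(1)$. □

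**Proposition 2.10.** *Under Assumptions 1.2 and 1.3, suppose that $(\log p)/n\to\infty$ and that $t=t_p$ satisfies $\Lambda(t)\to\lambda\in(0,\infty)$. Then $W(t)\xrightarrow{d}\mathrm{Poisson}(\lambda)$.*

*Proof.* Now $m\varepsilon^2\to0$, and $C^m=p^{o(1)}$ for every constant $C$.

Let $J$ be an index set of bounded size such that the eigenvalues of the submatrix $R_J$ lie in a fixed interval $[c_1,c_2]\subset(0,\infty)$. The density of $(x_i)_{i\in J}$ is at most $C^m$ times that of a matrix with independent $N(0,c_2)$ entries. It is at least $C^{-m}$ times that of a matrix with independent $N(0,c_1)$ entries. Correlations are scale invariant, so every event $A$ determined by $(\hat\rho_{ij})_{i,j\in J}$ satisfies

$$C^{-m}P_I(A)\le P(A)\le C^mP_I(A), \tag{10}$$

where $P_I$ refers to $R=I$. Put $q_0=P_I(\hat\rho_{12}>t)$. Applying (10) to single pairs and using $\Lambda(t)=O(1)$, we obtain

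$$q_0\le p^{-2+o(1)},\qquad\max_\alpha q_\alpha\le p^{-2+o(1)}. \tag{11}$$

Let $\mathcal I$ be the set of pairs whose two indices are at distance at least 3. It omits at most $pD^2$ pairs. For $\alpha,\beta\in\mathcal I$, write $\alpha\sim\beta$ if some index of $\beta$ is within distance 2 of an index of $\alpha$. Each $\alpha$ is related to at most $2pD^2$ pairs. Call $(\alpha_1,\dots,\alpha_k)\in\mathcal I^k$ *separated* if no two of its members are related.

**Lemma 2.11.** *Under the conditions of Proposition 2.10, for fixed $k$ and uniformly over separated tuples,*

$$P(A_{\alpha_1}\cap\dots\cap A_{\alpha_k})=(1+o(1))\,q_{\alpha_1}\cdots q_{\alpha_k}.$$

Let $W_k$ count the separated $k$-tuples all of whose events occur. By (11), both $\sum_{\alpha\notin\mathcal I}q_\alpha$ and $\max_\alpha\sum_{\beta\sim\alpha}q_\beta$ are at most $p^{-1+o(1)}$. Hence Lemma 2.11 gives $EW_k\to\lambda^k$.

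Let $\widetilde W$ count the $\alpha\in\mathcal I$ for which $A_\alpha$ occurs but no $A_\beta$ with $\beta\sim\alpha$, $\beta\ne\alpha$, occurs. Its falling factorial $(\widetilde W)_k$ satisfies

$$0\le EW_k-E(\widetilde W)_k\le\sum_{(\alpha_1,\dots,\alpha_k)\text{ separated}}\ \sum_\beta P(A_{\alpha_1}\cap\dots\cap A_{\alpha_k}\cap A_\beta), \tag{12}$$

where $\beta\in\mathcal I\setminus\{\alpha_1,\dots,\alpha_k\}$ is related to some $\alpha_s$.

Fix a term of (12), and put $J_0=\bigcup_s\alpha_s$ and $J=J_0\cup\beta$. Distinct indices of $J_0$ are at distance at least 3, and so are the two indices of $\beta$. Thus every index of $J$ has at most one neighbour in $J$. By Gershgorin's theorem, the smallest eigenvalue of $R_J$ is at least $1-r-2k\varepsilon$, so (10) applies.

Viewed as edges, $\alpha_1,\dots,\alpha_k,\beta$ form a forest. Under $P_I$ the corresponding correlations are independent: remove one leaf at a time and use the rotation invariance of its column. The term is therefore at most $C^mq_0^{k+1}$. The right side of (12) is at most

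$$p^{2k}\cdot2kpD^2\cdot C^mq_0^{k+1}\le p^{-1+o(1)}.$$

So $E(\widetilde W)_k\to\lambda^k$ for every $k$, and $\widetilde W\xrightarrow{d}\mathrm{Poisson}(\lambda)$. Finally, $W(t)\ge\widetilde W$ and $E(W(t)-\widetilde W)\to0$. □

The third proposition evaluates $\Lambda$ in the stationary models.

**Proposition 2.12.** *Under the conditions of Theorem 1.7, $\sup_z|e^{-\Lambda(\tanh z)}-\Psi_p(z)|\to0$.*

*Proof.* Assumption 1.2 holds in both cases. In case (ii) this is because $\rho(k)\to0$, while $|\rho(k)|=1$ for some $k\geq1$ would force $|\rho(jk)|=1$ for all $j$. Put

$$\zeta=\operatorname{artanh}\rho,\qquad B_1(z)=\tfrac12p^2Q_0(z),\qquad B_2(z)=dp\,Q_\rho(z-\zeta).$$

We have $\nu\sigma_j^2\ge c\ell\to\infty$. Let $u=\operatorname{artanh}\sigma_j+y/(\nu\sigma_j)$ with $y=O(\log(\nu\sigma_j^2))$. Then $\tanh u\sim\sigma_j$, and Taylor's formula gives

$$(\cosh u)^{-\nu}=(1-\sigma_j^2)^{\nu/2}\exp\big(-y+O(y^2/(\nu\sigma_j^2))\big).$$

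Here $(1-\sigma_1^2)^{\nu/2}=p^{-2}$ and $(1-\sigma_2^2)^{\nu/2}=p^{-1}$. Lemma 2.2(b) now shows that $B_j(b_j+x/(\nu\sigma_j))\to e^{-x}$ for every $x$ and $j=1,2$. By monotonicity, $e^{-B_j}$ is uniformly close to the $j$-th factor of $\Psi_p$. Hence $\sup_z|e^{-B_1(z)-B_2(z)}-\Psi_p(z)|\to0$.

Fix $\lambda>0$ and let $z=z_p$ solve $B_1(z)+B_2(z)=\lambda$. By monotonicity again, it remains to show that $\Lambda(\tanh z)\to\lambda$. In case (i) this follows from

$$\Lambda(\tanh z)=\tbinom{p-1}2Q_0(z)+(p-1)Q_\rho(z-\zeta).$$

In case (ii), $\Lambda(\tanh z)=\sum_{k=1}^{p-1}(p-k)q(k)$, where $q(k)$ is the exceedance probability at lag $k$. The $d$ maximizing lags contribute $(1+o(1))B_2(z)$. Since $Q_\rho(z-\zeta)\le\lambda/p$, we have $z>\zeta$ for large $p$. There is $\delta_0\in(0,\zeta)$ with $\operatorname{artanh}\rho(k)\le\zeta-\delta_0$ at all other lags. For these lags, Lemma 2.2(a) and (4) give

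$$\max\{q(k),Q_0(z)\}\le Cp^{-1}e^{-c_0\nu},\qquad c_0=\log\cosh\delta_0. \tag{13}$$

If $\log p\le c_0\nu/2$, then (13) shows that both $B_1(z)$ and the contribution of the other lags are $O(1/p)$.

Suppose instead that $\log p>c_0\nu/2$. Since $\log\cosh$ is 1-Lipschitz, (3) gives, uniformly in $k$,

$$q(k)=(1+o(1))\,p^{O(|\rho(k)|)}Q_0(z),\qquad\text{where }Q_0(z)\le2\lambda p^{-2}.$$

By Berman's condition, the lags $k\ge\sqrt p$ contribute $(1+o(1))B_1(z)$. Fix $k_0$ beyond all maximizing lags and so large that the factor $p^{O(|\rho(k)|)}$ is at most $p^{1/4}$ for $k\ge k_0$. The lags $k_0\le k<\sqrt p$ contribute $O(p^{-1/4})$. By (13), the nonmaximizing lags below $k_0$ contribute $O(e^{-c_0\nu})=o(1)$. □

## 3. Proofs of Main Results

### 3.1. Proofs of Theorem 1.5 and Corollary 1.10

*Proof of Theorem 1.5.* Every subsequence has a further subsequence along which $(\log p)/n$ is bounded or tends to infinity. Propositions 2.6 and 2.10 apply along such subsequences and give the Poisson limit.

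The function $\Lambda$ decreases continuously and strictly from $\binom p2$ to 0, and $\{L_n^{(k)}\le t\}=\{W(t)<k\}$. So for every $\lambda>0$,

$$P\big(\Lambda(L_n^{(k)})\ge\lambda\big)\to e^{-\lambda}\sum_{j<k}\lambda^j/j!.$$

The limit is a continuous survival function, so the convergence is uniform in $\lambda$. □

*Proof of Corollary 1.10.* We first check Assumption 1.3. In (i), $\sum_j\rho_{ij}^2\le\|R\|^2$, so $\varepsilon=1/\log p$ gives $D\le\|R\|^2\log^2p$. The same $\varepsilon$ works in (iii). In (ii), $\sup_{k\ge p^\delta}\rho(k)^2\log p\to0$ for each fixed $\delta>0$, and hence also for some sequence $\delta=\delta_p\to0$. Take $\varepsilon=p^{-1}+\sup_{k\ge p^{\delta_p}}|\rho(k)|$. Assumption 1.2 holds in (ii) for the reason given in the proof of Proposition 2.12.

We now check Assumption 1.4. In (i) and (ii), for large $p$, the largest correlation occurs at a lag at most $p/2$. By Lemma 2.2(e), the exceedance probability at every lag satisfies $q(k)\le2\Lambda/p$. Each lag $k\le p-\sqrt p$ is shared by at least $\sqrt p$ pairs, and at most $\sqrt p$ lags remain. Hence

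$$\Lambda_i\le2\sum_{k=1}^{p-1}q(k)\le6\Lambda/\sqrt p .$$

In (iii), Lemma 2.2(e) gives $q_\alpha\le p^{-\delta}\Lambda$ for all $\alpha$. There are at least $cp^2$ uncorrelated pairs, so each of them has $q_\alpha\le Cp^{-2}\Lambda$. Thus $\Lambda_i\le(p^{-\delta+o(1)}+C/p)\Lambda$. □

### 3.2. Proof of Theorem 1.6

*Proof.* Here $\Lambda_i=2\Lambda/p$. If $\rho^2\ell\to0$, Theorem 1.5 applies with $\varepsilon=\rho+1/p$.

Otherwise, pass to a subsequence along which $\rho^2\ell\ge c_0>0$ and $\rho$ converges. Fix $\lambda>0$ and choose $t$ with $\Lambda(t)=\lambda$. Let $\alpha=\{1,2\}$ and $\tau=\tau_\alpha$. For large $p$ we have $q_\alpha\le1/p$. Lemma 2.2(d) then gives $\tau>0$ and $m\tau^2\ge c\ell\to\infty$, with $c$ independent of $\lambda$.

Realize the columns as $x_i=\sqrt\rho\,Z+\sqrt{1-\rho}\,\xi_i$, with independent standard normal vectors in $\mathbb R^m$. Put $y=(x_1+x_2)/\sqrt{2(1+\rho)}$ and $b=\sqrt{2\rho/(1+\rho)}$. Then $Z=by+\sqrt{1-b^2}\,\xi$, where $\xi$ is standard normal and independent of $(x_1,x_2)$. Therefore

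$$\frac{|Z|^2-m}{\sqrt{2m}}=b^2\frac{|y|^2-m}{\sqrt{2m}}+\frac{2b\sqrt{1-b^2}\,\langle y,\xi\rangle}{\sqrt{2m}}+(1-b^2)\frac{|\xi|^2-m}{\sqrt{2m}}. \tag{14}$$

Condition on $A_\alpha$. By Lemma 2.4, $1+\tau/2\le|y|^2/m\le3$ with probability tending to 1. The first term on the right of (14) is then at least $c\rho\sqrt\ell\ge\mu$, where $\mu>0$ does not depend on $\lambda$. If $\rho\to0$, the sum of the other two terms converges in law to $N(0,1)$. If $\rho$ has a positive limit, that sum is tight and the first term tends to infinity.

For $x>0$, let $B=\{|Z|^2\le m-x\sqrt{2m}\}$, and let $\Phi$ be the standard normal distribution function. In both cases $\limsup P(B\mid A_\alpha)\le\Phi(-x-\mu)\le e^{-\mu x}\Phi(-x)$, while $P(B)\to\Phi(-x)$. By symmetry and the union bound,

$$\liminf P(L_n\le t)\ge\liminf\big[P(B)-\lambda P(B\mid A_\alpha)\big]\ge(1-\lambda e^{-\mu x})\Phi(-x).$$

Take $\lambda=e^{\mu x}/2$. The right side equals $\Phi(-x)/2$, which exceeds $e^{-\lambda}$ for large $x$. So (1) fails. □

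### 3.3. Proofs of Theorem 1.7 and Corollary 1.11

*Proof.* The two models of Theorem 1.7 are covered by Corollary 1.10(i) and (ii). The theorem follows from (1) and Proposition 2.12.

For the corollary, note that $\sigma_1/\sigma_2=(1+p^{-2/\nu})^{1/2}\in[1,\sqrt2]$ and

$$\Psi_p\Big(b_1+\frac x{\nu\sigma_1}\Big)=\exp\big(-e^{-x}-e^{\kappa_p-x\sigma_2/\sigma_1}\big),\qquad \Psi_p\Big(b_2+\frac x{\nu\sigma_2}\Big)=\exp\big(-e^{-(\kappa_p+x)\sigma_1/\sigma_2}-e^{-x}\big).$$

This proves (i)–(iii). If $\rho$ is fixed and $(\log p)/n\to\theta\in(0,\infty)$, then $b_1\to\operatorname{arcosh}e^{2\theta}$, $b_2\to\operatorname{artanh}\rho+\operatorname{arcosh}e^\theta$ and $\nu\sigma_2\to\infty$. The last assertion follows. □

## 4. Testing the covariance structure

Let $R_0$ be a specified correlation matrix satisfying Assumptions 1.2–1.4, for example a 1-dependent Toeplitz matrix as in Theorem 1.7(i). Consider

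$$H_0:R=R_0\qquad\text{against}\qquad H_1:R\ne R_0 .$$

Under $H_0$, the function $\Lambda$ is a sum of one-dimensional integrals of Hotelling's density. Given $a\in(0,1)$, solve $\Lambda(t_a)=-\log(1-a)$, and reject when $L_n>t_a$. By (1), the size tends to $a$ as $p\to\infty$, for any sample sizes $n\ge3$.

The test is directed at unusually large positive correlations. Suppose that under the alternative some pair has $u:=\operatorname{artanh}\rho_{ij}-\operatorname{artanh}t_a>0$. Lemma 2.3, which needs only $|\rho_{ij}|<1$, shows that the power is at least $1-(\cosh u)^{-\nu}$. This tends to 1 if $\sqrt n\,u\to\infty$.

## 5. Proofs of Lemmas 2.7, 2.8, 2.9 and 2.11

### 5.1. Proof of Lemma 2.7

*Proof.* We show that the two exceedances force the sample covariance towards different matrices.

*Step 1: separation.* Write $\alpha=\{i,j\}$ and $\beta=\{k,l\}$, with $l\notin\alpha$. The matrix $H_\alpha$ determines $e_\alpha^\pm$ up to signs. Hence $(\rho_\alpha,H_\alpha)$ determines the set

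$$\{\pm a_i,\pm a_j\}=\Big\{\pm\sqrt{\tfrac{1+\rho_\alpha}2}\,e_\alpha^+\pm\sqrt{\tfrac{1-\rho_\alpha}2}\,e_\alpha^-\Big\}.$$

Since $a_l$ is not in this set, $(\rho_\alpha,H_\alpha)\ne(\rho_\beta,H_\beta)$. The quadruples of unit vectors in $\mathbb R^4$ with $|\rho_{ij}|,|\rho_{kl}|,|\rho_{il}|,|\rho_{jl}|\le r$ form a compact set. By continuity,

$$|\rho_\alpha-\rho_\beta|+\|H_\alpha-H_\beta\|\ge c. \tag{15}$$

Put $\Delta=\|\tau_\alpha H_\alpha-\tau_\beta H_\beta\|$. We have $\|H_\alpha\|=\|H_\beta\|=1$ and $\tau_\alpha,\tau_\beta\in(0,1)$. Hence $|\tau_\alpha-\tau_\beta|\le\Delta$ and $\tau_\alpha\|H_\alpha-H_\beta\|\le2\Delta$. By (7),

$$|\tau_\alpha-\tau_\beta|=\frac{(1-t^2)|\rho_\alpha-\rho_\beta|}{(1-t\rho_\alpha)(1-t\rho_\beta)}\ge c|\rho_\alpha-\rho_\beta|.$$

Multiplying (15) by $\tau_\alpha$ now gives $\tau_\alpha\le C\Delta$, and likewise $\tau_\beta\le C\Delta$. So $\Delta>\eta(\tau_\alpha+\tau_\beta)$ for a constant $\eta>0$.

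*Step 2: conclusion.* Let $V$ be the span of $a_i,a_j,a_k,a_l$, and let $S$ be as in Lemma 2.4. By Step 1, the inequalities $\|S-I-\tau_\alpha H_\alpha\|\le\eta\tau_\alpha$ and $\|S-I-\tau_\beta H_\beta\|\le\eta\tau_\beta$ cannot both hold. Lemma 2.4 yields

$$P(A_\alpha\cap A_\beta)\le Cq_\alpha e^{-cm\tau_\alpha^2}+Cq_\beta e^{-cm\tau_\beta^2},$$

and (6) completes the proof. □

### 5.2. Proof of Lemma 2.8

*Proof.* By symmetry, let $\alpha=\{i,j\}$ and $\beta=\{k,l\}$ with $|\rho_{sl}|\le\varepsilon$ for $s\in\{i,j,k\}$. The index $k$ may belong to $\alpha$. The vectors $Z_s=x_s-\rho_{sl}x_l$, $s\in\{i,j,k\}$, are jointly independent of $x_l$. Let $\tilde x$ and $\tilde Z$ be copies of $x_l$ and $Z_k$, independent of each other and of $G$. Define

$$\tilde\rho_\alpha=\cos(Z_i+\rho_{il}\tilde x,\;Z_j+\rho_{jl}\tilde x),\qquad\tilde\rho_\beta=\cos\Big(\frac{|\tilde Z|}{|Z_k|}Z_k+\rho_{kl}x_l,\;x_l\Big).$$

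These have the same marginal laws as $\hat\rho_\alpha$ and $\hat\rho_\beta$. By the rotation invariance of $x_l$, the conditional law of $\tilde\rho_\beta$ given $(Z_i,Z_j,Z_k,\tilde x)$ does not depend on the conditioning values. Hence $\tilde\rho_\alpha$ and $\tilde\rho_\beta$ are independent.

By Lemma 2.5(a), two properties hold outside an event of probability $Cp^{-10}$. All inner products among $Z_i,Z_j,Z_k,\tilde Z,x_l,\tilde x$, including squared norms, are within $Cmh$ of their means. Also, the squared norms of $x_i,x_j,x_k,x_l,\tilde Z$ lie in $[cm,Cm]$.

When these properties hold, replacing $x_l$ by $\tilde x$ changes the Gram matrix of $(x_i,x_j)$ by $O(\varepsilon mh)$. So $|\tilde\rho_\alpha-\hat\rho_\alpha|\le C\varepsilon h$, by Lemma 2.5(b). By scale invariance,

$$\tilde\rho_\beta=\cos\big(x_k+\rho_{kl}(|Z_k|/|\tilde Z|-1)x_l,\;x_l\big),$$

and $\big||Z_k|/|\tilde Z|-1\big|\le Ch$. So $|\tilde\rho_\beta-\hat\rho_\beta|\le C\varepsilon h$ as well.

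Since $\varepsilon h\to0$ and $h\sqrt{m\log p}=\log p$, inequality (8) gives

$$P(A_\alpha\cap A_\beta)\le q_\alpha(t-C\varepsilon h)\,q_\beta(t-C\varepsilon h)+Cp^{-10}\le p^{C\varepsilon}(q_\alpha+p^{-10})(q_\beta+p^{-10})+Cp^{-10}.$$

The lemma follows because $\varepsilon\to0$. □

### 5.3. Proof of Lemma 2.9

*Proof. Step 1: the coupling.* Write $Y_\alpha=UT$, where $T=(Y_\alpha^\top Y_\alpha)^{1/2}$ and $U^\top U=I_2$. The matrices $U$, $T$ and $G(I-F_\alpha F_\alpha^\top)$ are independent, and $A_\alpha$ is determined by $T$. Let $T^*$ be independent of $G$, with the law of $T$ given $A_\alpha$. Then

$$G^*=G+U(T^*-T)F_\alpha^\top$$

has the law of $G$ given $A_\alpha$. We mark quantities computed from $G^*$ by a star, and set $A_\beta^\alpha=\{\hat\rho_\beta^*>t\}$.

Fix $\beta$ far from $\alpha$ and put $B=F_\alpha^\top F_\beta$. By (2), $\|B\|\le C\varepsilon$. We have

$$Y_\beta^*=Y_\beta+UN,\qquad N=(T^*-T)B.$$

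Write the polar decompositions as $Y_\beta=\bar U\bar T$ and $Y_\beta^*=\bar U^*\bar T^*$. The events $A_\beta$ and $A_\beta^\alpha$ are determined by $\bar T$ and $\bar T^*$, respectively.

By Lemma 2.5(a) and $q_\alpha\ge p^{-3}$, there is an event $\mathcal G$ with $P(\mathcal G^c)\le Cp^{-7}$ on which

$$\|T-\sqrt mI\|+\|T^*-\sqrt mI\|\le C\sqrt{\log p},\qquad\|\bar T\|\le C\sqrt m,\qquad\min_{k\in\beta}|x_k|^2\ge cm.$$

On $\mathcal G$ we have $\|N\|\le C\varepsilon\sqrt{\log p}$. Moreover, $T,T^*,\bar T,\bar T^*$ all have norm at most $C_0\sqrt m$ there, for a constant $C_0$.

*Step 2: the two frames are almost orthogonal.* The rows of $(Y_\alpha,Y_\beta)$ are independent normal vectors with covariance $\begin{pmatrix}I&B\\B^\top&I\end{pmatrix}$. The upper right block $\Omega$ of the inverse has norm at most $C\varepsilon$. Let $P_0$ be the law of two independent uniformly distributed orthonormal 2-frames in $\mathbb R^m$. Given $(T,\bar T)$, the density of $(U,\bar U)$ with respect to $P_0$ is

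$$\frac{\exp\operatorname{tr}(MU^\top\bar U)}{E_0\exp\operatorname{tr}(MU^\top\bar U)},\qquad M=-\bar T\Omega^\top T.$$

The denominator is at least 1, by Jensen's inequality. Under $P_0$, each entry $\xi$ of $U^\top\bar U$ is distributed as one coordinate of a uniform unit vector. So its odd moments vanish, and

$$E_0\xi^{2j}=\frac{(2j-1)!!}{m(m+2)\cdots(m+2j-2)},\qquad E_0e^{\vartheta\xi}\le e^{\vartheta^2/(2m)}\quad(\vartheta\in\mathbb R). \tag{16}$$

Suppose $\|T\|,\|\bar T\|\le C_0\sqrt m$, so that $\|M\|\le C\varepsilon m$. The Cauchy–Schwarz and Hölder inequalities and (16) give

$$P(\|U^\top\bar U\|>v\mid T,\bar T)\le\big(E_0e^{2\operatorname{tr}(MU^\top\bar U)}\big)^{1/2}P_0(\|U^\top\bar U\|>v)^{1/2}\le Ce^{Cm\varepsilon^2-cmv^2}.$$

Put $y_p=(\varepsilon^2\log p)^{-1/4}\to\infty$ and $v=C_1\varepsilon+y_p/\sqrt m$, with $C_1\ge1$ large. Then

$$P(\|U^\top\bar U\|>v\mid T,\bar T)\le Ce^{-cy_p^2}\qquad\text{whenever }\|T\|,\|\bar T\|\le C_0\sqrt m. \tag{17}$$

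Conditioning on $A_\alpha$, which is determined by $T$, does not change the conditional law of the frames given $(T,\bar T)$. So (17) also holds for $(U,\bar U^*)$ given $(T^*,\bar T^*)$.

*Step 3: the change in the correlation.* We have $U^\top Y_\beta^*=U^\top Y_\beta+N$ and

$$(Y_\beta^{*})^\top Y_\beta^*-Y_\beta^\top Y_\beta=N^\top U^\top Y_\beta+Y_\beta^\top UN+N^\top N.$$

Suppose that $\mathcal G$ occurs and that $\min\{\|U^\top\bar U\|,\|U^\top\bar U^*\|\}\le v$. The norm of the last display is then at most

$$C\varepsilon v\sqrt{m\log p}+C\varepsilon^2\log p\le C\varepsilon v\,mh .$$

By Lemma 2.5(b), $|\hat\rho_\beta^*-\hat\rho_\beta|\le\eta_p:=C\varepsilon vh$. Since $\log p\le Km$,

$$\eta_p\sqrt{m\log p}\le C\big(\varepsilon^2\log p+y_p\,\varepsilon\sqrt{\log p}\big)\to0.$$

Hence (8) gives $P(|\hat\rho_\beta-t|\le\eta_p)=o(1)(q_\beta+p^{-10})$.

The event $A_\beta\triangle A_\beta^\alpha$ is contained in the union of the four events

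$$\mathcal G^c,\qquad\{|\hat\rho_\beta-t|\le\eta_p\},\qquad \mathcal G\cap A_\beta\cap\{\|U^\top\bar U\|>v\},\qquad\mathcal G\cap A_\beta^\alpha\cap\{\|U^\top\bar U^*\|>v\}.$$

In the third event, enlarge $\mathcal G$ to $\{\|T\|,\|\bar T\|\le C_0\sqrt m\}$, condition on $(T,\bar T)$, and use (17). Treat the fourth in the same way with starred variables. This gives

$$P(A_\beta\triangle A_\beta^\alpha)\le Cp^{-7}+o(1)\big(q_\beta+P(A_\beta^\alpha)\big),$$

uniformly in $\alpha$ and $\beta$. Insert $P(A_\beta^\alpha)\le q_\beta+P(A_\beta\triangle A_\beta^\alpha)$ and rearrange. □

### 5.4. Proof of Lemma 2.11

*Proof.* The matrix $Y=(Y_{\alpha_1},\dots,Y_{\alpha_k})$ has independent normal rows with covariance $I+B$. The diagonal $2\times2$ blocks of $B$ vanish, and $\|B\|\le C\varepsilon$ by (2). Since $\operatorname{tr}B=0$, the log-likelihood ratio of $Y$ with respect to a standard normal matrix is

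$$\psi=-\frac m2\log\det(I+B)+\frac12\operatorname{tr}\big[(I-(I+B)^{-1})Y^\top Y\big]=\frac12\operatorname{tr}(BY^\top Y)+O\big(\varepsilon^2(m+\|Y\|_F^2)\big). \tag{18}$$

Let $\tilde P$ be the standard normal law of $Y$ conditioned on $\bigcap_sA_{\alpha_s}$. Then

$$\frac{P(A_{\alpha_1}\cap\dots\cap A_{\alpha_k})}{q_{\alpha_1}\cdots q_{\alpha_k}}=\tilde Ee^\psi .$$

Under $\tilde P$ the blocks $Y_{\alpha_s}$ are independent, and each is invariant under left multiplication by orthogonal matrices. By Lemma 2.3, each still satisfies $\|Y_{\alpha_s}\|_F^2\sim\chi_{2m}^2$. Thus $\tilde E\operatorname{tr}(BY^\top Y)=0$, and Jensen's inequality gives $\tilde Ee^\psi\ge e^{-Cm\varepsilon^2}$.

For the upper bound, let $y$ be a column of $Y$. Under $\tilde P$ it is spherically symmetric, and

$$\tilde E|y|^{2j}\le E(\chi^2_{2m})^j\le2^jm(m+2)\cdots(m+2j-2).$$

By (16), $\tilde E\langle y,v\rangle^{2j}\le2^j(2j-1)!!\,|v|^{2j}$ for every $v\in\mathbb R^m$. Hence $\tilde Ee^{\langle y,v\rangle}\le e^{|v|^2}$. If $y'$ is a column of another block and $\vartheta^2<1/2$, it follows that

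$$\tilde Ee^{\vartheta\langle y,y'\rangle}\le\tilde Ee^{\vartheta^2|y'|^2}\le(1-2\vartheta^2)^{-m}.$$

The term $\operatorname{tr}(BY^\top Y)$ is a sum of boundedly many such inner products, with coefficients $O(\varepsilon)$. Also $\|Y\|_F^2\sim\chi^2_{2km}$ under $\tilde P$. Hölder's inequality applied to (18) therefore gives $\tilde Ee^\psi\le e^{Cm\varepsilon^2}$. Since $m\varepsilon^2\to0$, the lemma follows. □
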